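\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Lor}{\mathcal L}
\newcommand{\Lup}{\mathcal L^{\uparrow}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Three Income Classes: A Short Proof of Gini Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a nontrivial ordering of Lorenz curves is represented by
$\int p\,dL$ and, on strictly increasing curves, also by $\int q\,dL^{-1}$,
where the kernels are bounded and right-continuous, $p$ is nonincreasing and
$q$ is nondecreasing. The main theorem of Wei ShuAng's \emph{Measure of
Morality} states that the kernels are then affine on $[0,1)$ and that the
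ordering is the Gini ordering. We give a short, self-contained proof. It tests
the two functionals on societies with three income classes, and solves the
resulting functional equation by elementary calculus. Together with the
Herstein--Milnor theorem, the same calculation reproves Wei's later result:
the Gini ordering is the only nontrivial, continuous, complete preorder on
Lorenz curves that satisfies weak dominance, primal independence and dual
independence.
\end{abstract}

Should inequality be assessed by asking how much income each fraction of the
population holds, or by asking how many people it takes to hold each fraction
of the income? Can an evaluation be linear in both descriptions? And how many
societies must we inspect to find out?

The first description is the Lorenz curve and the second is its inverse. The
Gini coefficient is affine in both. The main theorem of
\cite[Theorem~8]{Wei25} says that, among orderings given by monotone kernels
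of bounded variation, no other nontrivial ordering has this property. We show
that societies with a poor class, a middle class at the mean, and a rich class
already force this conclusion.

Section~1 introduces these societies and explains the role of the middle
class. Section~2 reviews earlier work, solves one functional equation
(Lemma~\ref{lem:key}), and deduces the rigidity theorem under its original
hypotheses (Theorem~\ref{thm:main}). That proof is complete at the end of
Section~\ref{sec:main}. Section~\ref{sec:axioms} is a supplement. It applies
the same lemma to the axiomatic theorem of \cite{Wei26}, in which no kernels
are given. One standard argument needed for the supplement is deferred to the
appendix.

\section{Motivating Examples}

\subsection{One Transfer, Two Descriptions}

Let $\Lor$ be the set of continuous, nondecreasing, convex functions
$L:[0,1]\to[0,1]$ with $L(0)=0$ and $L(1)=1$. Let $\Lup$ consist of its
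strictly increasing members. Write
\[
E(x):=x,\qquad A(L):=\int_0^1L(x)\,dx,\qquad J(L):=1-2A(L)
\]
for the equality curve, the Lorenz area and the Gini coefficient. For
$0<u\le v<1$ define the trapezoid
\[
\theta_{u,v}(x):=\min\Bigl\{\frac xu,\ 1,\ \frac{1-x}{1-v}\Bigr\}
\qquad(0\le x\le1).
\]

Start from equality. Take a share $h$ of total income from a fraction $u$ of
the population and give it to a disjoint fraction $1-v$, where
$0<h<u\le v<1$. The resulting Lorenz curve $T=T_{h,u,v}$ is the polygon
through
\[
(0,0),\qquad(u,u-h),\qquad(v,v-h),\qquad(1,1).
\]
Its slopes are $1-h/u$, then $1$ (absent if $u=v$), then $1+h/(1-v)$. They are
positive and increasing, so $T\in\Lup$. Exchanging the coordinates of the
vertices gives the inverse:
\begin{equation}\label{eq:T}
T=E-h\,\theta_{u,v},\qquad T^{-1}=E+h\,\theta_{u-h,\,v-h}.
\end{equation}
Thus inversion keeps the height of the trapezoid and shifts both of its
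corners by $h$. This is the only geometric fact behind the rigidity theorem.

\subsection{Why a Middle Class Is Needed}

When $u=v$ there are only two classes. We shall see that the two evaluations
of the loss from $E$ to $T$ are then $hf(u)$ and $hg(u-h)$, for certain
functions $f$ and $g$. The Gini ordering corresponds to constant $f$ and $g$.
If the evaluations rank societies alike, then $hg(u-h)=\varphi(hf(u))$ for
some function $\varphi$. But this equation is solved by
\[
f(u)=g(u)=\frac1{\alpha+cu},\qquad \varphi(y)=\frac y{1-cy},
\]
whenever $\alpha>0$ and $\alpha+c>0$. So it leaves a free parameter $c$.
Letting $u$ and $v$ move separately will force $c=0$.

\section{Axiomatic Characterization of the Gini Coefficient}

\subsection{Background}

Aaberge \cite{Aaberge} proposed characterizing the Gini ordering by two
independence axioms, one for mixtures of Lorenz curves and one for mixtures of
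their inverses. The second parallels Yaari's dual theory of choice under risk
\cite{Yaari}. Aaberge's route passes through two integral representations with
continuous kernels. To our recollection, his last step writes one functional
as a function of the other and evaluates both on a parametric family of
curves. We have not rechecked that argument, and we claim no novelty for this
starting point.

Wei \cite{Wei25} gave counter-examples to the two intermediate
representations. That paper recovers them, with kernels of bounded variation,
under an additional Archimedean axiom, and then proves the rigidity theorem.
The rigidity proof derives an Euler--Lagrange identity between measures,
constructs $C^2$ convex curves with prescribed endpoint data, excludes atoms,
and passes to a limit to obtain an identity for ratios of tails.

The closest earlier work is the sequel \cite{Wei26}, which removes the
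Archimedean axiom. Its proof takes about thirty pages. As outlined in its
Section~2.5, it extends the two affine representatives to linear functionals
on a space of smooth functions, expands inverse curves near equality, derives
a bilinear identity, and classifies the solutions. These are the area integral
and two endpoint derivatives, and continuity excludes the latter two. The
comparison of first- and second-order terms at equality, and the exclusion of
two endpoint solutions, therefore already appear in \cite{Wei26}. A mixed
second derivative is also used there, in Section~2.4, to treat smooth weights.

Both theorems below are thus known, and our contribution is the proof. On the
family \eqref{eq:T} inversion is exact. No smooth perturbations or remainder
estimates for inverses are needed, and the classification reduces to the
differential equation $f'=-cf^2$.

\subsection{Analytical Preliminaries}

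Besides calculus, we use the textbook fact that a locally Lipschitz function
on an interval is differentiable almost everywhere and is an indefinite
integral of its derivative.

For functions $f,g$ on $(0,1)$ and $0<u\le v<1$, we always write
\begin{equation}\label{eq:FG}
F(u,v):=(1-u)f(u)+vf(v),\qquad G(u,v):=(1-u)g(u)+vg(v).
\end{equation}
In particular, $F(u,u)=f(u)$ and $G(u,u)=g(u)$.

\begin{lemma}[Trapezoid equation]\label{lem:key}
Let $f,g:(0,1)\to(0,\infty)$ be locally Lipschitz, and assume that
\begin{equation}\label{eq:ends}
u(1-u)f(u)\longrightarrow0\qquad\text{as }u\downarrow0\text{ and as }u\uparrow1.
\end{equation}
Suppose that some function $\varphi$ satisfies
\begin{equation}\label{eq:key}
h\,G(u-h,v-h)=\varphi\bigl(h\,F(u,v)\bigr)\qquad(0<h<u\le v<1).
\end{equation}
Then $f$ and $g$ are constant.
\end{lemma}

\begin{proof}
For fixed $(u,v)$, put $y=hF(u,v)$. As $h$ decreases to $0$, the number $y$
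runs through all sufficiently small positive numbers.

\step{Step 1: First order.}
By \eqref{eq:key} and the continuity of $G$,
\[
\frac{\varphi(y)}y=\frac{G(u-h,v-h)}{F(u,v)}\longrightarrow\frac{G(u,v)}{F(u,v)}
\qquad(h\downarrow0).
\]
The limit of $\varphi(y)/y$ as $y\downarrow0$ does not depend on $(u,v)$. So
$G=\kappa F$, and hence $g=\kappa f$, for a constant $\kappa>0$. After
dividing $g$ and $\varphi$ by $\kappa$, we may assume that $G=F$.

\step{Step 2: Second order.}
Now \eqref{eq:key} gives
\begin{equation}\label{eq:second}
\frac{\varphi(y)-y}{y^2}=\frac{F(u-h,v-h)-F(u,v)}{h\,F(u,v)^2}.
\end{equation}
Take $v=u$, where $u$ is any point at which $f$ is differentiable. The right
side tends to $-f'(u)/f(u)^2$. Hence the left side has a finite limit $c$ as
$y\downarrow0$, and $(1/f)'=c$ almost everywhere. Since $1/f$ is locally
Lipschitz, there is a constant $\alpha$ with
\[
f(u)=\frac1{\alpha+cu}\qquad(0<u<1).
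\]

\step{Step 3: Separating the two corners.}
The function $F$ is now smooth, with partial derivatives
\[
F_u=-(\alpha+c)f(u)^2,\qquad F_v=\alpha f(v)^2,\qquad F_{uv}=0.
\]
Letting $h\downarrow0$ in \eqref{eq:second} for $u<v$ gives $F_u+F_v=-cF^2$.
Apply $\partial_u\partial_v$. The left side is a function of $u$ plus a
function of $v$, so
\[
0=-2c\,F_uF_v=2c\,\alpha(\alpha+c)\,f(u)^2f(v)^2 .
\]
If $\alpha=0$, then $f(u)=1/(cu)$. If $\alpha+c=0$, then
$f(u)=1/(\alpha(1-u))$. Both contradict \eqref{eq:ends}. Hence $c=0$, so $f$
and $g$ are constant.
\end{proof}

\subsection{Representation Theorem for Lorenz Curves: Rigidity of the Kernels}
\label{sec:main}

A function $V$ \emph{represents} $\succsim$ if
$L\succsim M\iff V(L)\ge V(M)$. A preorder is \emph{nontrivial} if it has at
least one strict comparison.

\begin{theorem}[Rigidity; {\cite[Theorem~8]{Wei25}}]\label{thm:main}
Let $\succsim$ be a complete preorder on $\Lor$, nontrivial on $\Lor$ and on
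$\Lup$. Let $c_1,c_2\in\mathbb R$, and let $p,q:[0,1]\to\mathbb R$ have
bounded variation. On $[0,1)$, let both be right-continuous, with $p$
nonincreasing and $q$ nondecreasing. Assume that
\[
V(L):=c_1+\int_0^1p\,dL\qquad\text{and}\qquad
V^*(L):=c_2+\int_0^1q\,d(L^{-1})
\]
represent $\succsim$ on $\Lor$ and on $\Lup$, respectively. Let
$\widehat p,\widehat q$ be obtained from $p,q$ by replacing the values at $1$
with the left limits there. Then, for some $\beta_0,\gamma_0\in\mathbb R$ and
$\beta_1,\gamma_1>0$,
\[
\widehat p(u)=\beta_0+\beta_1(1-u),\qquad
\widehat q(t)=\gamma_0+\gamma_1t\qquad(u,t\in[0,1]).
\]
Moreover, $V=c_1+\beta_0+\beta_1A$ on $\Lor$ and
$V^*=c_2+\gamma_0+\gamma_1A$ on $\Lup$. In particular, for all $L,M\in\Lor$,
\[
L\succsim M\iff A(L)\ge A(M)\iff J(L)\le J(M).
\]
\end{theorem}

\begin{proof}
All integrators below are continuous, so the value of a kernel at $1$ does not
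affect any integral.

\step{Step 1: The functions $f$ and $g$.}
Put $m:=\int_0^1p(x)\,dx$ and $m^*:=\int_0^1q(x)\,dx$, and define
\[
P(u):=\int_0^u\bigl(p(x)-m\bigr)\,dx,\qquad
Q(u):=\int_0^u\bigl(m^*-q(x)\bigr)\,dx.
\]
Both functions are Lipschitz and concave, and both vanish at $0$ and $1$.
Their right derivatives on $[0,1)$ are $p-m$ and $m^*-q$. Neither function is
identically zero. Otherwise the corresponding kernel, and with it $V$ or
$V^*$, would be constant, contrary to nontriviality. By concavity, $P$ and $Q$
are positive on $(0,1)$. Hence
\[
f(u):=\frac{P(u)}{u(1-u)},\qquad g(u):=\frac{Q(u)}{u(1-u)}
\]
are positive and locally Lipschitz on $(0,1)$, and \eqref{eq:ends} holds.

\step{Step 2: Evaluation on three classes.}
The trapezoid $\theta_{u,v}$ vanishes at $0$ and $1$. Its slopes are $1/u$,
$0$ and $-1/(1-v)$. Therefore
\[
\int_0^1p\,d\theta_{u,v}=\int_0^1(p-m)\,d\theta_{u,v}
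=\frac{P(u)}u+\frac{P(v)}{1-v}=F(u,v).
\]
In the same way, $-\int_0^1q\,d\theta_{u,v}=G(u,v)$. By \eqref{eq:T}, the
curve $T=T_{h,u,v}$ satisfies
\[
V(E)-V(T)=h\,F(u,v),\qquad V^*(E)-V^*(T)=h\,G(u-h,v-h).
\]
Since $V$ and $V^*$ represent the same preorder on $\Lup$, the second quantity
is a function of the first. This is \eqref{eq:key}. By Lemma~\ref{lem:key},
$f\equiv k$ and $g\equiv k^*$ for constants $k,k^*>0$.

\step{Step 3: Recovery of the kernels.}
We have $P(u)=ku(1-u)$ and $Q(t)=k^*t(1-t)$. Taking right derivatives gives
\[
p(u)=(m-k)+2k(1-u),\qquad q(t)=(m^*-k^*)+2k^*t\qquad(u,t\in[0,1)).
\]
These are the asserted formulas, and they extend to $1$ for $\widehat p$ and
$\widehat q$. Finally,
\[
\int_0^1(1-u)\,dL(u)=A(L)\quad(L\in\Lor),\qquad
\int_0^1t\,dL^{-1}(t)=A(L)\quad(L\in\Lup),
\]
by integration by parts and by the substitution $t=L(u)$, respectively. The
formulas for $V$ and $V^*$ follow. Since $\beta_1=2k>0$, the area $A$
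represents $\succsim$ on $\Lor$.
\end{proof}

\subsection{Representation Theorem for Lorenz Curves: From the Axioms}
\label{sec:axioms}

Lemma~\ref{lem:key} does not mention kernels, so it can be applied directly to
the axioms. Let $\mathcal Y:=\{L^{-1}:L\in\Lup\}$. This is the convex set of
increasing concave homeomorphisms of $[0,1]$. For $L,M\in\Lup$ and
$\lambda\in[0,1]$, the dual mixture is
\[
L\oplus_\lambda M:=\bigl(\lambda L^{-1}+(1-\lambda)M^{-1}\bigr)^{-1}\in\Lup.
\]

\begin{axiom}[Order]\label{ax:order}
The relation $\succsim$ is complete and transitive on $\Lor$.
\end{axiom}
\begin{axiom}[Weak dominance]\label{ax:dom}
If $L,M\in\Lor$ and $L\ge M$ pointwise, then $L\succsim M$.
\end{axiom}
\begin{axiom}[Continuity]\label{ax:cont}
The graph of $\succsim$ is closed in $\Lor\times\Lor$ for the supremum norm.
\end{axiom}
\begin{axiom}[Nontriviality]\label{ax:non}
Some $L,M\in\Lor$ satisfy $L\succ M$.
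\end{axiom}
\begin{axiom}[Primal independence]\label{ax:primal}
For $L,M,N\in\Lor$ and $\lambda\in(0,1)$,
\[
L\succsim M\iff\lambda L+(1-\lambda)N\succsim\lambda M+(1-\lambda)N.
\]
\end{axiom}
\begin{axiom}[Dual independence]\label{ax:dual}
For $L,M,N\in\Lup$ and $\lambda\in(0,1)$,
\[
L\succsim M\iff L\oplus_\lambda N\succsim M\oplus_\lambda N.
\]
\end{axiom}

Uniform convergence implies $L^1$ convergence, so Axiom~\ref{ax:cont} also
follows from the $L^1$ continuity axiom of \cite{Wei25}. The next lemma is a
standard consequence of the Herstein--Milnor theorem \cite{HM}.

\begin{lemma}[Affine representatives]\label{lem:affine}
Under Axioms~\ref{ax:order}, \ref{ax:cont}, \ref{ax:primal} and \ref{ax:dual},
there are affine functions $D:\Lor\to\mathbb R$ and
$D^*:\mathcal Y\to\mathbb R$ such that $D(E)=D^*(E)=0$, the function $D$ is
continuous, and
\begin{align*}
L\succsim M&\iff D(L)\le D(M)&&(L,M\in\Lor),\\
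L\succsim M&\iff D^*(L^{-1})\le D^*(M^{-1})&&(L,M\in\Lup).
\end{align*}
\end{lemma}

\noindent The proof is in Appendix~\ref{app}.

\begin{theorem}[Axiomatic characterization; {\cite[Theorem~1]{Wei26}}]
\label{thm:axioms}
If $\succsim$ satisfies Axioms~\ref{ax:order}--\ref{ax:dual}, then
$L\succsim M\iff J(L)\le J(M)$ for all $L,M\in\Lor$. Conversely, the Gini
ordering satisfies these axioms.
\end{theorem}

\begin{proof}
The converse is immediate from $A(L)=\int_0^1L$ on $\Lor$ and
$A(L)=1-\int_0^1L^{-1}$ on $\Lup$. For the direct statement, take $D$ and
$D^*$ from Lemma~\ref{lem:affine}, and let $\tau_u:=\theta_{u,u}$ be the tent
with peak $1$ at $u$.

\step{Step 1: Tents and polygons.}
By affinity, there are numbers $f(u)$ and $g(u)$ such that
\[
D(E-h\tau_u)=hf(u)\quad(0\le h<u),\qquad
D^*(E+h\tau_u)=hg(u)\quad(0\le h<1-u).
\]
If $w=\sum_{i=1}^na_i\tau_{u_i}$ with all $a_i\ge0$, then
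\begin{equation}\label{eq:poly}
D(E-w)=\sum_ia_if(u_i),\qquad D^*(E+w)=\sum_ia_ig(u_i),
\end{equation}
provided that $E-w\in\Lor$ or $E+w\in\mathcal Y$, respectively. Indeed, for
small $\varepsilon>0$, affinity gives
\[
\varepsilon D(E-w)=D(E-\varepsilon w)
=\frac1n\sum_iD(E-n\varepsilon a_i\tau_{u_i})=\varepsilon\sum_ia_if(u_i),
\]
and the same calculation applies to $D^*$. Every polygon in $\Lor$ has the
form $E-w$: choose each $a_i$ to match the jump of the slope at the kink
$u_i$. Polygons are dense in $\Lor$, by linear interpolation.

Comparing values at $0,u,v,1$ shows that $\theta_{u,v}=(1-u)\tau_u+v\tau_v$.
So \eqref{eq:T} and \eqref{eq:poly} give, for $T=T_{h,u,v}$,
\begin{equation}\label{eq:DT}
D(T)=h\,F(u,v),\qquad D^*(T^{-1})=h\,G(u-h,v-h).
\end{equation}
By Lemma~\ref{lem:affine}, the second quantity is a function of the first.
Thus \eqref{eq:key} holds.

\step{Step 2: The remaining hypotheses of Lemma~\ref{lem:key}.}
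Concavity of $\tau_u$ gives $\tau_u\ge\tau_u(v)\,\tau_v\ge0$ for all
$u,v\in(0,1)$. Inversion reverses the pointwise order, so weak dominance
yields
\begin{equation}\label{eq:compare}
f(u)\ge\tau_u(v)f(v)\ge0,\qquad g(u)\ge\tau_u(v)g(v)\ge0.
\end{equation}
If $f$ vanished at one point, it would vanish everywhere by
\eqref{eq:compare}. Then $D$ would vanish on polygons, and hence on $\Lor$,
contradicting Axiom~\ref{ax:non}. So $f>0$. Taking $v=u$ in \eqref{eq:DT}, we
get $E\succ T$ and therefore $g(u-h)>0$. So $g>0$ as well.

For $u,v\in[\delta,1-\delta]$, the number $1/\tau_u(v)$ equals $u/v$ or
$(1-u)/(1-v)$, and is at most $1+|u-v|/\delta$. Hence \eqref{eq:compare} gives
$\log f(v)-\log f(u)\le|u-v|/\delta$, and likewise for $g$. Thus $f$ and $g$
are locally Lipschitz. Finally,
\[
u(1-u)f(u)=D\bigl(E-u(1-u)\tau_u\bigr),
\]
so \eqref{eq:ends} follows from the continuity of $D$ at $E$.

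\step{Step 3: The Gini coefficient.}
By Lemma~\ref{lem:key}, $f\equiv k>0$. Every tent has area $1/2$. For a
polygon $L=E-w$, formula \eqref{eq:poly} therefore gives
$D(L)=2k\int_0^1w=kJ(L)$. By density and continuity, $D=kJ$ on $\Lor$.
\end{proof}

\begin{remark}
Neither limit in \eqref{eq:ends} can be dropped. Equation \eqref{eq:key} holds
for $f(u)=g(u)=1/u$ with $\varphi(y)=y/(1-y)$, and for $f(u)=g(u)=1/(1-u)$
with $\varphi(y)=y/(1+y)$. On polygons these correspond to $D(L)=1-L'(0)$ and
$D(L)=L'(1)-1$, which look only at the poorest and at the richest class. They
are the two endpoint solutions of \cite{Wei26}.
\end{remark}

\section{Conclusion}

A transfer across a middle class is a trapezoid in both descriptions of
inequality, and the two trapezoids differ only by a shift. Agreement to first
order makes the two evaluations proportional near equality. Agreement to
second order, once the two endpoint solutions are excluded, makes them
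independent of where a two-class transfer takes place. This proves the
rigidity theorem for monotone kernels and, with the mixture-space theorem, the
characterization by Axioms~\ref{ax:order}--\ref{ax:dual}.

\appendix
\section{Deferred Proofs}\label{app}

We use the following theorem of Herstein and Milnor \cite{HM}. Let $\succsim$
be a complete preorder on a convex subset $C$ of a real vector space. Suppose
that, for all $x,y,z\in C$:
\begin{enumerate}
\item[(a)] the sets $\{\lambda\in[0,1]:\lambda x+(1-\lambda)y\succsim z\}$ and
$\{\lambda\in[0,1]:z\succsim\lambda x+(1-\lambda)y\}$ are closed;
\item[(b)] $x\sim y$ implies $\frac12x+\frac12z\sim\frac12y+\frac12z$.
\end{enumerate}
Then $\succsim$ is represented by an affine function $C\to\mathbb R$.

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
On $\Lor$, conditions (a) and (b) follow from Axioms~\ref{ax:cont} and
\ref{ax:primal}. Transport the preorder from $\Lup$ to $\mathcal Y$ by
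inversion. There, (b) follows from Axiom~\ref{ax:dual}. Condition (a) follows
from Axiom~\ref{ax:cont} once we know that $N_\lambda:=L\oplus_\lambda M$
depends continuously on $\lambda$. Since
$\|N_\mu^{-1}-N_\lambda^{-1}\|_\infty\le|\mu-\lambda|$ and $N_\lambda$ is
uniformly continuous, we have
\[
\|N_\lambda-N_\mu\|_\infty
=\sup_{t\in[0,1]}\bigl|N_\lambda(N_\mu^{-1}(t))-N_\lambda(N_\lambda^{-1}(t))\bigr|
\longrightarrow0\qquad(\mu\to\lambda).
\]
So there are affine representatives $U$ on $\Lor$ and $U^*$ on $\mathcal Y$.
Put $D:=U(E)-U$ and $D^*:=U^*(E)-U^*$.

The range of $D$ is an interval. If $r$ lies in it, then $\{D\le r\}$ and
$\{D\ge r\}$ are closed by Axiom~\ref{ax:cont}. If $r$ does not, then each of
these sets is empty or all of $\Lor$. Hence $D$ is continuous.
\end{proof}

\end{document}
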